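# Optimal Sampling for Datastreams Surveillance: The Exact Local Power Envelope Under Matérn-Type Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ren, Zou, Chen, and Li (2022) asked where $m$ sensors should be placed to detect a smooth mean shift in spatially correlated noise, and studied the choice of sampling density for one kernel statistic. This article optimizes over all designs and all tests. The correlation is known, radially nonincreasing and integrable, its range $\lambda$ tends to zero, and $m\lambda^d$ may have any limit in $[0,\infty]$. For Gaussian errors with a regular spectrum, such as the Matérn family, and a fixed, sufficiently smooth change pattern, we determine the best limiting local power in every dimension $d$. Linear tests attain this power under a fourth-moment condition. The answer depends on one concave function of the sampling intensity. We find it in closed form for completely monotone correlations on the line, and to within 3% for Gaussian scale mixtures in the plane. In the Gaussian setting, a sequential procedure that knows neither the shape nor the size of the shift has first-order optimal detection delay, provided that this delay diverges and is at most a power of the logarithm of the in-control average run length.

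**KEYWORDS:** Correlated errors; Hexagonal lattice; Optimal sampling; Power envelope; Sequential change detection

## 1. Introduction

### 1.1. Motivation and Model

A surveillance system that can read only some of its sensors must decide where to look. We study this decision in the model of Ren, Zou, Chen, and Li (2022), hereafter RZCL. At time $t$, a design $S_t\subset\Gamma=[0,1]^d$ with at most $m$ points is chosen, possibly at random and using earlier data. We observe

$$X_t(s)=\mu(s)\,\mathbb I(t>\tau)+e_t(s),\qquad s\in S_t, \tag{1}$$

where $\tau$ is an unknown change-point. Given the past and $S_t=S$, the errors have mean zero and known covariance matrix $\Lambda_S=\{\rho(\|s-s'\|/\lambda)\}_{s,s'\in S}$. The shift is

$$\mu(s)=\delta_m\,l(s),\qquad \delta_m>0, \tag{2}$$

where the pattern $l$ is fixed, continuous and not identically zero on $\Gamma$. The effective sample size is $n=\min(m,\lambda^{-d})$.

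Theorem 1 of RZCL concerns independent locations drawn from a density $f$, and a kernel U-statistic $D_f$ with bandwidth $h\to0$. It asserts that, for $\delta_m=n^{-1/2}h^{-d/4}$, the limiting power of $D_f$ is largest when $f\propto l^2$. This rule is called pattern-oriented sampling (POS).

### 1.2. Challenges and Connections to Existing Works

That theorem leaves open what other tests and other designs can achieve. Its proof also does not treat a finite positive limit of $m\lambda^d$, where the sensor spacing and the correlation range are comparable.

When $m\lambda^d\to0$, the assertion itself needs correction. The limiting power in Proposition A.2 of RZCL is then a strictly increasing function of $\int l^2f$. For smooth, positive, nonconstant $l$, the density $f\propto l^4$ therefore beats POS, because $\int l^6\int l^2>(\int l^4)^2$.

Design for correlated errors has a long history. Sacks and Ylvisaker (1966) and Dette, Pepelyshev, and Zhigljavsky (2016) keep the covariance fixed and work on an interval. Dette, Pepelyshev, and Zhigljavsky (2013) optimize design measures for ordinary least squares. Closest to our scaling are Bickel and Herzberg (1979) and Bickel, Herzberg, and Schilling (1981), who let the range shrink with the sample size. They work in one dimension, mainly with least squares and designs generated by quantiles.

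The difficulty in our problem is that points may be arranged arbitrarily within one correlation range, and the best test may give them large weights of both signs. Results on pair energies with equal weights do not cover this. That includes the recent preprint on universal optimality of the hexagonal lattice (OpenAI 2026), which we do not use.

RZCL also ask whether their sampling can be shown optimal in terms of expected delay. Veeravalli, Fellouris, and Moustakides (2023) prove first-order optimality of a windowed CUSUM rule when there are finitely many actions and post-change parameters. Liu et al. (2026) obtain first-order optimality for functional data, with a fixed number of locations and a shift that is sparse in a localized basis. In our setting $m$ grows, the shift is nonparametric and may vanish, and the largest information available per time point has to be determined.

### 1.3. Our Contribution

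Theorem 1 identifies the power envelope $\Phi(\sqrt{I(l)}-z_\alpha)$ at $\delta_m=n^{-1/2}$, for every $d$ and every limit of $m\lambda^d$. These alternatives are smaller than those of RZCL by the factor $h^{d/4}$. A gain in rate is to be expected from a linear test when $l$ is known. The substance of the theorem is the exact constant $I(l)$, and the proof that no design improves it. Attainment needs an integrable, radially nonincreasing correlation and four moments. The converse also needs Gaussian errors and a condition linking the noise spectrum to the smoothness of $l$.

Under that condition, and when $m\lambda^d$ has a finite positive limit, Corollary 1 shows that optimal densities vanish where the signal is weak. POS is then strictly suboptimal whenever $l$ has a zero, whichever test is used. Theorem 2 shows that locally equal spacing is optimal for completely monotone correlations on the line. For Gaussian scale mixtures in the plane, it shows that locally hexagonal designs are at least 97% efficient.

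Theorems 3 and 4 remove the knowledge of $l$ when the total information diverges. Under the assumptions of the converse, they give the sharp two-stage detection boundary at vanishing levels and, in a stated range of delays, the first-order optimal detection delay.

### 1.4. Organization

Section 2 presents the optimal designs and the two-stage test. Section 3 treats sequential detection, and Section 4 discusses what remains open. All proofs are in the Appendix.

*Notations.* We write $\#S$ for cardinality, $|A|$ for volume, and $z_\alpha$ for the upper $\alpha$ quantile of the standard normal distribution $\Phi$. For a function $v$, let $v_S$ be its vector of values on $S$, and put

$$\langle v,v'\rangle_S=v_S^\top\Lambda_S^{-1}v'_S,\qquad \|v\|_S^2=\langle v,v\rangle_S,\qquad J_m(v)=\sup_{S\subset\Gamma,\ \#S\le m}\|v\|_S^2 .$$

For a signed measure $w$, write $w(F)=\int F\,dw$. Fourier transforms use the kernel $e^{-2\pi i\xi\cdot u}$. Constants $c,C$ may change between lines and do not depend on $m$, $\lambda$ or the design. Limits are as $m\to\infty$ unless stated otherwise.

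## 2. Optimal Sampling Plan Over All Designs and Tests

### 2.1. Most Powerful Tests

We first test $\mathbb H_0:\mu=0$ against (2) at a single time point, under the following conditions.

**Assumption 1 (Covariance structure).** The function $R(u)=\rho(\|u\|)$ is positive definite on $\mathbb R^d$, where $\rho$ is continuous, nonnegative and nonincreasing with $\rho(0)=1$, and $b=\int_{\mathbb R^d}R<\infty$. Moreover, $\lambda\to0$ and $m\lambda^d\to\theta\in[0,\infty]$.

**Assumption 2 (Moments).** Given the past and the design $S$, the error vector is $\Lambda_S^{1/2}\varepsilon$. The entries of $\varepsilon$ are independent, with mean zero, variance one and uniformly bounded fourth moments.

**Assumption 3 (Spectrum and smoothness).** For some integer $k\ge1$, the spectral density $r=\hat R$ satisfies
$$r(\xi+\zeta)\le(1+C\|\zeta\|)^{2k}\,r(\xi)\quad\text{for all }\xi,\zeta\in\mathbb R^d,$$
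and $l$ extends to a compactly supported $C^k$ function on $\mathbb R^d$.

**Remark 1.** Assumptions 1 and 2 are the error conditions of RZCL, except that we integrate $R$ over $\mathbb R^d$ rather than over a half-line. Since $r$ is positive near zero, every $\Lambda_S$ is invertible. Assumption 3 says that $r$ is a temperate weight in the sense of Hörmander (1983, sec. 10.1). It holds for the Matérn correlation of smoothness $\nu$ when $k\ge\nu+d/2$. For the exponential correlation and $d\le3$, one may take $k=2$, which is the smoothness that RZCL assume.

Some such condition is needed for a converse. Take $d=1$, $\rho(u)=e^{-u^2}$ and $l(s)=(s-1/2)_+^{5/2}$. A third difference with step $t$ starting at $1/2$ has signal of order $t^{5/2}$ and noise of order $t^3$, so that $J_4(l)=\infty$.

We describe the local arrangement of sensors by periodic configurations. A *configuration* $P=(L,w)$ consists of a period $L>0$ and a signed measure $w$ with $p<\infty$ atoms in a half-open cube of side $L$, with $w(1)\neq0$. Let $R_L(u)=\sum_{z\in\mathbb Z^d}R(u+Lz)$ and $E_L(w)=\iint R_L(u-u')\,dw(u)\,dw(u')$. The intensity of $P$ and its information per unit volume are

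$$x(P)=\frac{p}{L^d},\qquad \iota(P)=\frac{w(1)^2}{L^dE_L(w)}. \tag{3}$$

Taking the supremum over finite families of configurations, define

$$g(x)=\sup\Big\{\sum_jt_j\iota(P_j):\ t_j\ge0,\ \sum_jt_j\le1,\ \sum_jt_jx(P_j)\le x\Big\}. \tag{4}$$

The function $g$ is concave and nondecreasing, and depends only on $R$. Put $\kappa=\sup_P\iota(P)/x(P)$ and

$$I(l)=\begin{cases}\kappa\,\max_\Gamma l^2,&\theta=0,\\[2pt] \max(1,\theta^{-1})\,\displaystyle\sup_f\int_\Gamma l^2(s)\,g\{\theta f(s)\}\,ds,&0<\theta<\infty,\\[2pt] b^{-1}\displaystyle\int_\Gamma l^2,&\theta=\infty,\end{cases} \tag{5}$$

where $f$ ranges over probability densities on $\Gamma$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Fix $\alpha\in(0,1)$ and let $\delta_m=n^{-1/2}$.

(i) There are deterministic designs and linear tests, depending on $l$, whose sizes tend to $\alpha$ and whose powers have lower limit at least $\Phi(\sqrt{I(l)}-z_\alpha)$.

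(ii) If Assumption 3 also holds, then
$$J_m(l)/n\to I(l)\in(0,\infty). \tag{6}$$
If in addition the errors are Gaussian, every sequence of possibly random designs and tests of size at most $\alpha+o(1)$ has power at most $\Phi(\sqrt{I(l)}-z_\alpha)+o(1)$.

With Gaussian errors, the best power on a given design $S$ is $\Phi(\delta_m\|l\|_S-z_\alpha)$. The next result therefore describes where sensors must be placed to reach the envelope.

**Corollary 1.** Suppose Assumptions 1 and 3 hold and $0<\theta<\infty$.

(i) The supremum in (5) is attained. There is $c_*>0$ such that a density $f$ is optimal if and only if
$$\theta f(s)\in\operatorname*{argmax}_{x\ge0}\{l^2(s)g(x)-c_*x\}\quad\text{for almost every }s. \tag{7}$$
In particular, optimal densities vanish almost everywhere on $\{l^2<c_*/\kappa\}$, and $\kappa<\infty$.

(ii) If the empirical distributions of $m$-point designs $S$ converge weakly to a density that is not optimal, then $\limsup\|l\|_S^2/n<I(l)$. The density $f\propto l^2$ is not optimal if $l$ has a zero in $\Gamma$.

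### 2.2. Explicit Designs on the Line and in the Plane

Let $\mathcal H$ be the hexagonal lattice with one point per unit area.

**Theorem 2.** Suppose $R$ satisfies Assumption 1, and let $\nu$ denote a probability measure on $(0,\infty)$.

(i) If $d=1$ and $\rho(u)=\int e^{-tu}\,\nu(dt)$, then for all $x>0$,
$$g(x)=\frac{x}{\sum_{j\in\mathbb Z}\rho(|j|/x)}.$$

(ii) If $d=2$ and $\rho(u)=\int e^{-\pi u^2/t}\,\nu(dt)$, then for all $x>0$,
$$g_{\rm hex}(x)\le g(x)\le1.03\,g_{\rm hex}(x),\qquad g_{\rm hex}(x)=\frac{x}{\sum_{v\in\mathcal H}\rho(\|v\|/\sqrt x)}.$$

In both cases $\kappa=1$.

Both parts cover the exponential correlation used in the simulations of RZCL, and part (ii) covers every Matérn correlation. For the exponential correlation on the line, $g(x)=x\tanh\{1/(2x)\}$. Optimality of equal spacing for a constant mean is known in that case (Kiseľák and Stehlík 2008). The lattice sum in (i), and densities with a threshold, also occur in the least squares theory of Bickel and Herzberg (1979).

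Under Assumption 3, using hexagonal patches in the construction of Proposition A.1 gives at least 97% of the limiting information of the best planar design.

### 2.3. Two-Stage Tests With Adaptive Sampling

Now let $l$ be unknown. As in RZCL, draw the $m$ points of the first design $S_1$ independently from a density bounded away from zero and infinity.

Divide $\Gamma$ into $q^d$ equal cubic cells. Let $\tilde\mu$ equal the average observation in each cell, or zero if the cell is empty, and extend it to $\mathbb R^d$ by its value at the nearest point of $\Gamma$. For a fixed smooth probability density $K$ supported in the unit ball, set

$$\hat\mu=\{q^dK(q\,\cdot)\}*\tilde\mu. \tag{8}$$

Choose a second design satisfying

$$\#S_2\le m,\qquad \|\hat\mu\|_{S_2}^2\ge(1-q^{-1})J_m(\hat\mu). \tag{9}$$

For measurability, take the first qualifying member of a fixed list of all designs with rational coordinates. Write $\ell_t(v)=\langle v,X_t\rangle_{S_t}-\|v\|_{S_t}^2/2$, and list the polynomials with rational coefficients as $p_1,p_2,\ldots$. With $0/0=0$, define

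$$Z=\frac{\langle\hat\mu,X_2\rangle_{S_2}}{\|\hat\mu\|_{S_2}},\qquad M=e^{\ell_2(\hat\mu)}\sum_{j\ge1}2^{-j}e^{\ell_1(\delta_mp_j)}.$$

**Theorem 3.** Suppose Assumptions 1–3 hold, $B=n\delta_m^2\to\infty$, $q\to\infty$ and $q^{2d}=o\{\min(n,B)\}$.

(i) Under $\mathbb H_0$, $Z$ has mean zero and variance at most one. Under (2), $Z/\sqrt{BI(l)}\to1$ in probability. Hence, for fixed $\alpha$, the test $Z>\alpha^{-1/2}$ has level $\alpha$ and power tending to one.

(ii) Let the errors be Gaussian, let $\alpha_m=e^{-B/2}$, and put $I_{\rm tot}=\|l\|_{S_1}^2/n+I(l)$. The test $M\ge1/\alpha_m$ has level $\alpha_m$. If $\Pr(I_{\rm tot}>1+\epsilon)\to1$ for some $\epsilon>0$, its power tends to one. If $\Pr(I_{\rm tot}<1-\epsilon)\to1$, then every two-stage test of level $\alpha_m$ with first design $S_1$ has power tending to zero, even if it uses $l$.

In (ii), $\delta_m$ is fixed by the level and the unknown amplitude is absorbed in $l$. The alternatives in Theorem 2 of RZCL have $B=h^{-d/2}$. Their limiting power is a constant below one, whereas the limit in (i) is one.

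## 3. Sequential Change Detection Based on Dynamic Sampling

### 3.1. The Procedure

Let $\gamma=\gamma_m\to\infty$ be the required average run length under the null state. Choose integers $q\to\infty$ with $q^{d+3}\le\min\{n,(\log\gamma)^{1/4}\}$, and take $m$ large enough that $q\ge2$. Put $N_0=q\lfloor(m/q^{d+1})^{1/d}\rfloor$, and let $G$ be the set of centers of the $N_0^d$ equal subcubes of $\Gamma$. This grid uses at most $m/q$ sensors. The remaining $m'=m-\#G$ sensors follow the estimated pattern.

The recursion below has the form used by Veeravalli, Fellouris, and Moustakides (2023), whose sampling principle goes back to Chernoff (1959). We select the window from the data, so that $\delta_m$ need not be known.

**Algorithm 1.** Start with $t=1$, $W_0=0$ and $\hat\mu_0=0$.

- *Step 1.* Choose $S_t'$ by (9), with $m'$ and $\hat\mu_{t-1}$ in place of $m$ and $\hat\mu$. Observe $X_t$ on $S_t=G\cup S_t'$.
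- *Step 2.* Set $W_t=\max(W_{t-1},0)+\ell_t(\hat\mu_{t-1})$. If $W_t\ge\log\gamma$, raise an alarm at $T=t$.
- *Step 3.* For $1\le\omega\le t$, average the observations on $G$ within each of the $q^d$ cells over the last $\omega$ time points. Find the smallest $\omega$ for which some average has absolute value at least $u_\omega=(\log\gamma)^{1/4}(\omega n)^{-1/2}$.
- *Step 4.* Compute $\hat\mu_t$ from these averages by (8), or set $\hat\mu_t=0$ if no such $\omega$ exists. Increase $t$ by one and return to Step 1.

### 3.2. Asymptotic Optimality

Let $\mathcal F_t$ be the history up to time $t$. Write $\mathbb E_\tau$ for expectation when the change-point is $\tau$, with $\tau=\infty$ meaning no change.

**Theorem 4.** Suppose Assumptions 1 and 3 hold and the errors are Gaussian. Put
$$D=\frac{2\log\gamma}{n\delta_m^2I(l)},$$
and assume that $D\to\infty$ and $D\le(\log\gamma)^{C}$ for some constant $C$.

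(i) Every adaptive sampling rule and stopping time $T'\ge1$ with $\mathbb E_\infty T'\ge\gamma$ satisfy
$$\sup_\tau\mathbb E_\tau(T'-\tau\mid T'>\tau)\ge\{1-o(1)\}D.$$

(ii) Algorithm 1 satisfies $\mathbb E_\infty T\ge\gamma$ and
$$\sup_\tau\operatorname{ess\,sup}\,\mathbb E_\tau\{(T-\tau)_+\mid\mathcal F_\tau\}\le\{1+o(1)\}D.$$

The criterion in (ii) is that of Lorden (1971), and it dominates the criterion in (i). The algorithm is therefore first-order optimal for both, among all rules, including those that know $\mu$.

## 4. Concluding Remarks

Under Assumptions 1 and 3 with Gaussian errors, the single quantity $I(l)$ governs the best local power, the gain from an adaptive second stage, and the smallest detection delay.

Several questions remain. Our results hold for each fixed pattern and a known correlation. They are not uniform over smoothness classes and do not cover patterns with shrinking support. We do not know whether $g=g_{\rm hex}$ in Theorem 2(ii), and for $d\ge3$ we have only the variational formula (4). Finally, (9) is a nonconvex problem, and we have studied neither its computational cost nor the finite-sample behavior of the procedures.

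## Appendix: Proofs

We collect some basic facts and three lemmas, and then prove two propositions that bound $J_m(l)$ from below and above. Throughout, $\lambda\le1$, $\delta=\delta_m$ and $B=n\delta^2$.

For a finitely supported signed measure $w$, let $E(w)=\iint R(u-u')\,dw\,dw=\int r|\hat w|^2$. By Cauchy–Schwarz,

$$\|v\|_S^2=\max_w\frac{w\{v(\lambda\,\cdot)\}^2}{E(w)}, \tag{A.1}$$

where $w\ne0$ ranges over signed measures on $S/\lambda$.

Monotonicity and integrability of $R$ give $R_L(0)\le C(1+L^{-d})$. They also give $L^dR_L(0)\to b$ as $L\to0$, and $R_L(0)\to1$ as $L\to\infty$. Uniformly over sets $U$ with at most $C$ points in each unit cube,

$$\sup_u\sum_{u'\in U}R(u-u')=O(1),\qquad \sup_u\sum_{u'\in U,\ \|u'-u\|>a}R(u-u')\to0\quad(a\to\infty). \tag{A.2}$$

The continuous periodic function $R_L$ has nonnegative Fourier coefficients $L^{-d}r(z/L)$. They are therefore summable, and

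$$E_L(w)=L^{-d}\sum_{z\in\mathbb Z^d}r(z/L)\,|\hat w(z/L)|^2. \tag{A.3}$$

The term $z=0$ gives $\iota(P)\le1/b$, so $g(x)\le\min(\kappa x,1/b)$ for $x>0$, and $g(0)=0$. Configurations with one atom show that $g(x)>0$ for $x>0$, that $g(x)\to1/b$ as $x\to\infty$, and that $\kappa\ge1$. Repeating a configuration over an integer multiple of its period changes neither $x(P)$ nor $\iota(P)$.

Suppose $r>0$, and let $\phi$ be continuous and $L$-periodic with Fourier coefficients $\phi_z$. Then (A.3) and Cauchy–Schwarz give

$$w(\phi)^2\le H_L(\phi)E_L(w),\qquad H_L(\phi)=L^d\sum_z\frac{|\phi_z|^2}{r(z/L)}. \tag{A.4}$$

Under Assumption 3, $1/r(\xi)\le b^{-1}(1+C\|\xi\|)^{2k}$. Hence, with $C$ independent of $L$,

$$H_L(\phi)\le C\sum_{|\beta|\le k}\int_{[0,L]^d}|\partial^\beta\phi|^2,\qquad \int\frac{|\hat F|^2}{r}\le C\sum_{|\beta|\le k}\int_{\mathbb R^d}|\partial^\beta F|^2. \tag{A.5}$$

**Lemma A.1.** Under Assumptions 1 and 3, every design $S$ and every $v\in C^k(\mathbb R^d)$ satisfy
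$$\|v\|_S^2\le C\min(\#S,\lambda^{-d})\,[v]^2,\qquad [v]=\max_{|\beta|\le k}\ \sup_{[-2\lambda,1+2\lambda]^d}\lambda^{|\beta|}|\partial^\beta v|.$$

*Proof.* Take a smooth partition of unity formed by the integer translates of one function supported in $(-1,1)^d$. Let $\psi$ be the sum of the translates that do not vanish identically on $S/\lambda$. There are at most $C\min(\#S,\lambda^{-d})$ of them, and $\psi=1$ on $S/\lambda$. For $F=\psi\,v(\lambda\,\cdot)$ and $w$ supported on $S/\lambda$,
$$w\{v(\lambda\,\cdot)\}^2=w(F)^2\le E(w)\int|\hat F|^2/r.$$
Now apply (A.5) and (A.1). □

**Lemma A.2.** Suppose Assumptions 1 and 3 hold and $\lambda q\le1$. Suppose that in each cell $\tilde\mu$ is an average of values of $\mu$ in that cell, plus an error of absolute value at most $e_*$. Then
$$J_m(\hat\mu-\mu)\le CB\,(e_*/\delta+1/q)^2.$$

*Proof.* Write $K_q=q^dK(q\,\cdot)$, so that $\hat\mu-\mu=K_q*(\tilde\mu-\mu)+(K_q*\mu-\mu)$. Within distance $C/q$ of $\Gamma$, we have $|\tilde\mu-\mu|\le e_*+C\delta/q$. Putting the derivatives on $K_q$ and using $\lambda q\le1$ gives $[K_q*(\tilde\mu-\mu)]\le C(e_*+\delta/q)$.

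The second term is $O(\delta/q)$, and its derivatives of orders $1,\ldots,k$ are $O(\delta)$. Thus $[K_q*\mu-\mu]\le C\delta/q$. Apply Lemma A.1. □

**Lemma A.3.** Let the errors be Gaussian and $J_m(\mu)<\infty$. A test of size at most $a$, based on $N$ time points with adaptively chosen designs, has power at most $\Phi(\sqrt{NJ_m(\mu)}-z_a)$ against the mean $\mu$.

*Proof.* Put $J=J_m(\mu)$. At time $t$, add a conditionally independent normal observation with variance one. Give it mean zero under the null, and mean $(J-\|\mu\|_{S_t}^2)^{1/2}$ under the alternative. Given the past and $S_t$, the increment of the augmented log-likelihood ratio is $\mathcal N(-J/2,J)$ under the null and $\mathcal N(J/2,J)$ under the alternative. The total is therefore $\mathcal N(\mp NJ/2,NJ)$, and the Neyman–Pearson lemma gives the bound. □

**Proposition A.1.** Suppose Assumption 1 holds and $0<I_0<I(l)$. There are $I_1\in(I_0,\infty)$, designs $S$ with $\#S\le m$, and vectors $\mathbf v$ such that
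$$\mathbf v^\top l_S/n\to I_1,\qquad \mathbf v^\top\Lambda_S\mathbf v/n\to I_1.$$
Moreover, $\#S=O(n)$, and the entries of $\mathbf v$ and the row sums of $\Lambda_S$ are bounded.

*Proof.* Scale the weights of each configuration so that $w(1)=E_L(w)=L^d\iota(P)$. Take finitely many disjoint boxes $A_j\subset\Gamma$ and configurations $P_j$. Fill $A_j$ with the periodic extension of $P_j$, shrunk by the factor $\lambda$. Let $\mathbf v(s)$ be $l(s)$ times the weight of the corresponding atom. Then

$$\lambda^d\#S\to\sum_jx(P_j)|A_j|,\qquad \lambda^d\mathbf v^\top l_S,\ \ \lambda^d\mathbf v^\top\Lambda_S\mathbf v\ \to\ \sum_j\iota(P_j)\int_{A_j}l^2. \tag{A.6}$$

The first two limits are Riemann sums. For the third, (A.2) lets us discard pairs farther apart than $a\lambda$, at a cost that vanishes as $a\to\infty$. For fixed $a$, only $O(\lambda^{1-d})$ periods come within $a\lambda$ of a box boundary, and $l$ changes by $o(1)$ over distances $O(\lambda)$. Every other period, located at $s$, contributes $l^2(s)E_L(w)$, up to an error that vanishes as $\lambda\to0$ and then $a\to\infty$. This proves (A.6). The row sums are bounded by (A.2).

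*Case $0<\theta<\infty$.* Choose a nearly optimal $f$ in (5), and partition $\Gamma$ into cubes $A$ on which $l^2$ is nearly constant. Let $f_A$ be the average of $f$ over $A$. Concavity gives
$$|A|\,g\{(1-\epsilon)\theta f_A\}\ge(1-\epsilon)\int_Ag(\theta f).$$
For each $A$, take a nearly optimal family in (4) at $x=(1-\epsilon)\theta f_A$, and assign its configurations to slabs of $A$ with relative volumes $t_j$. The first limit in (A.6) is then less than $\theta$, so $\#S\le m$ eventually. The second can be made arbitrarily close to the supremum in (5). Since $n\lambda^d\to\min(\theta,1)$, the claim follows.

*Case $\theta=\infty$.* Use the single box $\Gamma$ and a configuration with one atom and small period.

*Case $\theta=0$.* Choose $P$, with $p$ atoms, and an interior point $s_0$ such that $I_1=l^2(s_0)\iota(P)/x(P)>I_0$. Place $\lfloor(m/p)^{1/d}\rfloor^d$ shrunken periods in a cube centered at $s_0$. Its side is $O(\lambda m^{1/d})=o(1)$, and a vanishing fraction of the periods lie near its boundary. The same calculation shows that both forms equal $(m/p)L^d\iota(P)l^2(s_0)\{1+o(1)\}=mI_1\{1+o(1)\}$. □

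The upper bound averages over translates of a smooth window. This is the sliding device used for Coulomb energies by Conlon, Lieb, and Yau (1988). Working with spectra allows us to handle weights of any sign and size.

**Proposition A.2.** Suppose Assumptions 1 and 3 hold, and let $Q=(-1/2,1/2)^d$. For every $\epsilon>0$ there are constants $L$ and $C_\epsilon$ such that every design satisfies

$$\lambda^d\|l\|_S^2\le(1+\epsilon)\int_{\mathbb R^d}\{|l(s)|+C_\epsilon\lambda\}^2\,g\{m\lambda^df_S(s)\}\,ds, \tag{A.7}$$

where $f_S(s)=\#\{S\cap(s+\lambda LQ)\}/\{m(\lambda L)^d\}$.

*Proof.* Choose a nonnegative $\chi\in C_c^\infty(Q)$ with $\int\chi^2=1$ and $c_\chi=\int\chi$ close to one. Let $w$ be a signed measure on $S/\lambda$. Put
$$F=l(\lambda\,\cdot),\qquad w_y=\chi\{(\cdot-y)/L\}\,w,\qquad x(y)=m\lambda^df_S(\lambda y).$$
The window $y+LQ$ contains $L^dx(y)$ points of $S/\lambda$.

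*Step 1: one window.* By (3) and (4),
$$w_y(1)^2\le L^dg\{x(y)\}E_L(w_y).$$
Take $\psi\in C_c^\infty(Q)$ equal to one on the support of $\chi$. The periodic extension of $\psi\{(\cdot-y)/L\}\{F-F(y)\}$ and its derivatives up to order $k$ are bounded by $C_{L,\chi}\lambda$. Thus (A.4) and (A.5) give
$$|w_y\{F-F(y)\}|\le C_{L,\chi}\,\lambda\,E_L(w_y)^{1/2}.$$
If $w_y\ne0$, then $g\{x(y)\}\ge g(L^{-d})>0$. After enlarging the constant, we obtain for all $y$

$$|w_y(F)|\le\{|F(y)|+C_{L,\chi}\lambda\}\big[L^dg\{x(y)\}E_L(w_y)\big]^{1/2}. \tag{A.8}$$

*Step 2: the average energy.* As a function of $y$, $\hat w_y(\zeta)$ is a convolution. Plancherel's theorem gives
$$\int|\hat w_y(\zeta)|^2dy=L^{2d}\int|\hat\chi\{L(\xi-\zeta)\}|^2|\hat w(\xi)|^2d\xi.$$
By (A.3),
$$\int E_L(w_y)\,dy=L^d\int|\hat w(\xi)|^2\sum_zr(z/L)\,|\hat\chi(L\xi-z)|^2\,d\xi.$$
Assumption 3 gives $r(z/L)\le r(\xi)(1+C\|L\xi-z\|/L)^{2k}$. By Parseval's identity on $Q$, $\sum_z|\hat\chi(t-z)|^2=1$ for every $t$. Since $\hat\chi$ decreases rapidly, it follows for $L\ge1$ that

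$$\int E_L(w_y)\,dy\le L^d(1+C_\chi/L)\,E(w). \tag{A.9}$$

*Step 3: combination.* We have $c_\chi L^dw(F)=\int w_y(F)\,dy$. Cauchy–Schwarz, (A.8) and (A.9) give
$$w(F)^2\le c_\chi^{-2}(1+C_\chi/L)\,E(w)\int\{|F(y)|+C_{L,\chi}\lambda\}^2g\{x(y)\}\,dy.$$
Choose $\chi$, and then $L$, so that $c_\chi^{-2}(1+C_\chi/L)\le1+\epsilon$. Use (A.1) and substitute $s=\lambda y$. □

**Proof of Theorem 1.** (i) Take $S$ and $\mathbf v$ from Proposition A.1, and reject when $\mathbf v^\top X_S/(\mathbf v^\top\Lambda_S\mathbf v)^{1/2}>z_\alpha$. Under the alternative, the mean of this statistic tends to $\sqrt{I_1}$. Its centered part is $\mathbf a^\top\varepsilon/\|\mathbf a\|$, where $\mathbf a=\Lambda_S^{1/2}\mathbf v$ and $\|\mathbf a\|^2/n\to I_1$.

Let $C$ bound the row sums of $\Lambda_S$, and hence its spectrum. Approximating the square root on $[0,C]$ by a polynomial, to within $\epsilon$, gives
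$$\|\mathbf a\|_\infty\le\epsilon\|\mathbf v\|+C_\epsilon\|\mathbf v\|_\infty.$$
Since $\|\mathbf v\|^2=O(n)$ and $\|\mathbf v\|_\infty=O(1)$, we get $\|\mathbf a\|_\infty/\|\mathbf a\|\to0$. By Lyapunov's theorem, the size tends to $\alpha$ and the power tends to $\Phi(\sqrt{I_1}-z_\alpha)$. A diagonal sequence with $I_0\uparrow I(l)$ proves (i).

(ii) Proposition A.1 and (A.1) give $\liminf J_m(l)/n\ge I(l)>0$. To see that $\kappa<\infty$, fill $\Gamma$ with any configuration $P$, ignoring the budget. By (A.6) for the constant function and Lemma A.1,
$$\iota(P)\le\liminf\lambda^d\|1\|_S^2\le Cx(P).$$

For the upper limit we use (A.7). Note that $\int f_S\le1$, and that $f_S$ vanishes outside an $O(\lambda)$ neighborhood of $\Gamma$. If $\theta=0$, insert $g(x)\le\kappa x$. If $\theta=\infty$, insert $g\le1/b$. If $0<\theta<\infty$, boundedness of $g$ shows that the term $C_\epsilon\lambda$ and the region outside $\Gamma$ contribute $o(1)$, while concavity gives
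$$g(m\lambda^df_S)\le\max(1,m\lambda^d/\theta)\,g(\theta f_S).$$
In each case $\limsup J_m(l)/n\le(1+\epsilon)I(l)$, which proves (6). The power bound is Lemma A.3 with $N=1$. □

**Proof of Corollary 1.** We first show that $g$ is strictly increasing. Take a configuration of intensity $x$, and put $t_0=\{2(1+x)\}^{-1/d}$. After repeating the configuration, divide its period into equal cubes of side $t\in[t_0/2,t_0]$. At least half of them contain no atom.

Place a scaled copy of a fixed smooth nonnegative bump in each empty cube, and call the sum $\phi$. Its mean satisfies $\phi_0\ge c$, and (A.5) gives $H_L(\phi)\le CL^dt^{-2k}$. Since $w(1)=w(1-a\phi)$, (A.4) yields
$$\iota(P)\le(1-2a\phi_0)/b+Ca^2t^{-2k}.$$
Minimizing over $a$ gives $\iota(P)\le1/b-c(1+x)^{-2k/d}$. For small $c$ this bound is nonnegative, concave and increasing, so it also bounds $g$. A concave function that stays below its limit $1/b$ is strictly increasing.

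(i) For $c>0$, the maximizers of $l^2(s)g(x)-cx$ form an interval $[x_c^-(s),x_c^+(s)]$ contained in $[0,\max_\Gamma l^2/(bc)]$. Its endpoints are monotone in $l^2(s)$, hence measurable, and they are nonincreasing in $c$. They vanish for large $c$, and tend to infinity as $c\downarrow0$ wherever $l\ne0$.

By continuity of $g$, $x_{c'}^-$ tends to $x_c^-$ as $c'\downarrow c$, and to $x_c^+$ as $c'\uparrow c$. Hence $c_*=\inf\{c:\int x_c^-\le\theta\}$ is positive and finite, and
$$\int x_{c_*}^-\le\theta\le\int x_{c_*}^+.$$
A convex combination of the two endpoints gives a density satisfying (7). Integrating the pointwise maximum shows that exactly the densities satisfying (7) are optimal. The last assertion follows from $g(x)\le\kappa x$.

(ii) Let $f$ be the limiting density, and partition $\Gamma$ into dyadic cubes $A$. Then $\int_Af_S\to\int_Af$, so Jensen's inequality gives
$$\limsup\int_\Gamma l^2g(\theta f_S)\le\sum_A|A|\,(\sup_Al^2)\,g(\theta f_A).$$
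As the partition is refined, the right side tends to $\int l^2g(\theta f)$ by dominated convergence. Combining this with (A.7), as in the preceding proof, gives the first claim.

If $l$ has a zero, then $\{0<l^2<c_*/\kappa\}$ has positive volume by continuity. The density $f\propto l^2$ is positive there, so it is not optimal. □

**Proof of Theorem 2.** Suppose $R=\int R^{(t)}\nu(dt)$. Suppose also that, for the correlation $R^{(t)}$, every configuration satisfies $\iota(P)\le G_t\{x(P)\}$, where $G_t$ is positive, concave and nondecreasing on $(0,\infty)$. Since $1/\iota(P)$ is linear in the correlation,

$$\iota(P)\le\bar G\{x(P)\},\qquad \bar G(x)=\Big\{\int\frac{\nu(dt)}{G_t(x)}\Big\}^{-1}=\inf_{a:\,\int a\,d\nu=1}\int a(t)^2G_t(x)\,\nu(dt). \tag{A.10}$$

The last expression is concave and nondecreasing, so $g\le\bar G$. In both parts we shall have $G_t(x)\le x$, which gives $\kappa=1$.

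(i) For $R^{(t)}(u)=e^{-t|u|}$, we have $H_L(\phi)=(2t)^{-1}\int_0^L(\phi'^2+t^2\phi^2)$. On a gap between consecutive atoms, with length $\Delta_j$ and midpoint $y_j$, set
$$\phi(u)=\cosh\{t(u-y_j)\}/\cosh(t\Delta_j/2).$$
Then $\phi=1$ at every atom, and
$$H_L(\phi)=\sum_{j=1}^p\tanh(t\Delta_j/2)\le p\tanh\{tL/(2p)\}.$$
By (A.4), we may take $G_t(x)=x\tanh\{t/(2x)\}$, which is concave and increasing. Since $\coth\{t/(2x)\}=\sum_je^{-t|j|/x}$, the function $\bar G$ is the stated formula. One atom with period $1/x$ attains it.

(ii) For the lower bound, give equal weights to the points of $x^{-1/2}\mathcal H$ in $[0,L)^2$, and let $L\to\infty$. By (A.2), boundary effects contribute $o(L^2)$ to $E_L$. Thus $x(P)\to x$ and $\iota(P)\to g_{\rm hex}(x)$. Continuity of $g$ on $(0,\infty)$ gives $g\ge g_{\rm hex}$.

For the upper bound we write the Gaussian kernel as a square, following the Schur product method of Vybíral (2020) and Krieg and Vybíral (2023). We add a truncation of the diagonal, related to the frame potential bound of Casazza et al. (2006).

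*Step 1: a rank inequality.* Let $R(u)=e^{-\pi\|u\|^2}$. Take a configuration of intensity $x$, normalized by $w(1)=L^2$, and repeat it so that $L\to\infty$. Then $E_L(w)=L^2/\iota(P)$, and $w$ has total variation $O(L^2)$.

Let $\Psi(u)=e^{-\pi\|u\|^2/2}$, with periodization $\Psi_L$ and Fourier transform $a(\xi)=2e^{-2\pi\|\xi\|^2}$. In $\ell^2(\mathbb Z^2)$, define
$$h_u=\big\{L^{-1}a(z/L)^{1/2}e^{2\pi iz\cdot u/L}\big\}_z,\qquad \mathbf A=\int h_uh_u^*\,dw(u).$$
The operator $\mathbf A$ is Hermitian, has rank at most $xL^2$, and has diagonal entries $a(z/L)$. Poisson summation gives $\langle h_u,h_{u'}\rangle=\Psi_L(u-u')$.

For $z\ne z'$, we have $\|u+Lz\|^2+\|u+Lz'\|^2\ge L^2/2$. Hence $\Psi_L^2=R_L+O(e^{-\pi L^2/8})$ uniformly, and
$$\operatorname{tr}\mathbf A^2=\iint\Psi_L^2(u-u')\,dw\,dw=E_L(w)+o(1).$$

Fix $c>0$. Let $\mathbf B$ be diagonal with entries $\{a(z/L)-c\}_+$, and let $\Pi$ be the orthogonal projection onto the range of $\mathbf A$. Then $\operatorname{tr}\mathbf{AB}=\operatorname{tr}\mathbf B^2+c\operatorname{tr}\mathbf B$ and $\operatorname{tr}\mathbf B\Pi\le\operatorname{tr}\mathbf B$. Expanding $\operatorname{tr}(\mathbf A-\mathbf B-c\Pi)^2\ge0$ gives
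$$\operatorname{tr}\mathbf A^2\ge\operatorname{tr}\mathbf B^2+2c\operatorname{tr}\mathbf A-c^2xL^2.$$
Divide by $L^2$, let $L\to\infty$, and use $\int a=1$:

$$\frac1{\iota(P)}\ge\int_{\mathbb R^2}(a-c)_+^2+2c-c^2x. \tag{A.11}$$

For $x\le1/2$, take $c=1/x$. For $c=2e^{-2\sigma}$ with $\sigma\ge0$, polar coordinates show that the right side equals $1+c^2(3/4+\sigma-x)$. For $x\ge1/2$, take $\sigma=x-1/2$. We obtain $\iota(P)\le\bar g(x)$, where
$$\bar g(x)=\begin{cases}x,&x\le1/2,\\ (1+e^{2-4x})^{-1},&x\ge1/2.\end{cases}$$
This function is concave and increasing.

*Step 2: mixing.* Rescaling shows that (A.10) applies with $G_t(x)=\bar g(tx)/t$. Put $\Theta(y)=\sum_{v\in\mathcal H}e^{-\pi y\|v\|^2}$. Since $\mathcal H$ is a rotation of its dual, $\Theta(1/y)=y\Theta(y)$. Consequently
$$\frac1{g_{\rm hex}(x)}=\int t\,\Theta(tx)\,\nu(dt),\qquad \frac1{g(x)}\ge\int\frac{t}{\bar g(tx)}\,\nu(dt).$$
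It remains to prove that $\Theta(y)\bar g(y)\le1.03$ for all $y>0$.

*Step 3: the constant.* With $\zeta=e^{-2\pi y/\sqrt3}$,
$$\Theta(y)=\sum_{i,j\in\mathbb Z}\zeta^{i^2+ij+j^2}=1+6\zeta+6\zeta^3+6\zeta^4+\sum_{j\ge7}a_j\zeta^j.$$
Here $a_j\le6j$, since $a_j$ is at most six times the number of divisors of $j$.

Let $y\ge1/2$ and $v=e^{2-4y}\le1$. Then $\zeta=e^{-\pi/\sqrt3}v^{\pi/(2\sqrt3)}\le0.1631\,v^{0.9}$, and

$$\Theta(y)-1\le6\zeta+7.1\zeta^3\le0.98\,v^{0.9}+0.031\,v^2. \tag{A.12}$$

Tangent lines at $v=1$ and $v=1.15^{-10}$ give $v^{0.9}\le0.9v+0.1$ and $v^{0.9}\le1.035v+0.0285$. The right side of (A.12) is therefore at most $0.913v+0.098$ for $v\ge0.6$, and at most $1.033v+0.028$ for $v\le0.6$. On its range, each bound is at most $1.03v+0.03$. Thus $\Theta(y)\le1.03(1+v)=1.03/\bar g(y)$.

For $y\le1/2$, we have $\Theta(y)\bar g(y)=\Theta(1/y)\le\Theta(2)<1.005$, again by (A.12). □

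**Proof of Theorem 3.** We begin with a consequence of Lemma A.2. Suppose that $e_*/\delta$ is bounded by a deterministic $o(1)$ sequence, and that $m'\le m$ with $m'/m\to1$. Let $S$ be a design of at most $m$ points that contains a design satisfying (9) with budget $m'$. The triangle inequality gives
$$J_m(\mu)^{1/2}\ge\|\mu\|_S\ge\{(1-q^{-1})J_{m'}(\mu)\}^{1/2}-2J_m(\hat\mu-\mu)^{1/2}.$$
Apply (6) to both budgets. Uniformly over such $\hat\mu$ and $S$,

$$\|\mu\|_S^2=B\{I(l)+o(1)\},\qquad \|\hat\mu\|_S^2=B\{I(l)+o(1)\},\qquad \|\hat\mu-\mu\|_S^2=o(B). \tag{A.13}$$

When the mean is $\mu$, we also have

$$\ell_t(v)=\tfrac12\big(\|\mu\|_{S_t}^2-\|\mu-v\|_{S_t}^2\big)+\langle v,e_t\rangle_{S_t}. \tag{A.14}$$

If $v$ is determined by the past, the last term has conditional mean zero and conditional variance $\|v\|_{S_t}^2$.

(i) The conditions on $q$ imply $\lambda q\le1$ eventually. Since $q^{2d}=o(m)$, Chebyshev's inequality shows that, with probability tending to one, every cell contains at least $cm/q^d$ points of $S_1$.

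Condition on the cell memberships, on this event. The locations are independent with densities at most $Cq^d$, so two distinct points have expected correlation at most $Cq^d\lambda^db$. Each cell's average error thus has second moment at most $Cq^d/n$. Summing over cells gives $e_*^2=O_p(q^{2d}/n)=o_p(\delta^2)$.

Hence (A.13) holds for $S_2$ in probability, and $Z=\sqrt{BI(l)}\{1+o_p(1)\}+O_p(1)$. The null moments follow by conditioning on the first stage, and the level follows from Chebyshev's inequality.

(ii) Conditioning on the first stage gives $\mathbb E M=1$ under $\mathbb H_0$, so Markov's inequality gives the level. By Lemma A.1 and the Weierstrass theorem, there is a fixed $j$ with $\limsup J_m(l-p_j)/n<\epsilon/2$. Under the alternative, (A.13) and (A.14) give
$$\log M\ge-j\log2+\ell_1(\delta p_j)+\ell_2(\hat\mu)\ge\tfrac B2\{I_{\rm tot}-\epsilon/2+o_p(1)\}.$$
This proves the first power claim.

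For any second-stage rule, (6) and (A.14) show that the true log-likelihood ratio $\ell_1(\mu)+\ell_2(\mu)$ is at most $(B/2)\{I_{\rm tot}+o_p(1)\}$ under the alternative. If $I_{\rm tot}<1-\epsilon$ with probability tending to one, a change of measure bounds the power by
$$\alpha_me^{(1-\epsilon/2)B/2}+o(1)=o(1).\qquad\square$$

**Proof of Theorem 4.** Fix $\epsilon\in(0,1)$.

(i) We use the blocking argument of Lai (1998). Let $N=\lfloor(1-\epsilon)D\rfloor$, so that $1\le N<\gamma$ eventually. There is a multiple $\tau$ of $N$ such that $\Pr_\infty(T'>\tau)>0$ and
$$\Pr\nolimits_\infty(T'\le\tau+N\mid T'>\tau)\le N/\gamma.$$
Otherwise $\mathbb E_\infty T'<N\sum_{j\ge0}(1-N/\gamma)^j=\gamma$.

The history up to $\tau$ has the same law under $\Pr_\infty$ and $\Pr_\tau$. Given $T'>\tau$, the event $\{T'\le\tau+N\}$ is therefore a randomized test based on $N$ time points, of size at most $N/\gamma$. By (6), $NJ_m(\mu)=\{1-\epsilon+o(1)\}2\log\gamma$. Since $N\le(\log\gamma)^C$, we have $z_{N/\gamma}^2=\{1+o(1)\}2\log\gamma$. By Lemma A.3, the power of this test tends to zero. The conditional delay is thus at least $N\{1-o(1)\}$. Let $\epsilon\downarrow0$.

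(ii) For the analysis, let the algorithm continue after an alarm. Define $V_0=0$ and $V_t=(1+V_{t-1})e^{\ell_t(\hat\mu_{t-1})}$. Under $\Pr_\infty$, $V_t-t$ is a martingale, and $V_t\ge e^{W_t}$ for $t\ge1$. Optional stopping gives $\mathbb E_\infty\min(T,t)\ge\gamma\Pr_\infty(T\le t)$. If $T$ is almost surely finite, this implies $\mathbb E_\infty T\ge\gamma$. Otherwise the expectation is infinite.

Now fix $t_0\ge\tau$, condition on $\mathcal F_{t_0}$, and put $N=\lceil(1+\epsilon)D\rceil$. All the following bounds are uniform in $\tau$, $t_0$ and the history.

*The grid errors.* The errors on $G$ are independent over time. Their average over one cell and $\omega$ time points is normal, with variance at most
$$\omega^{-1}(q/N_0)^dR_{1/(N_0\lambda)}(0)\le C\omega^{-1}q^d(N_0^{-d}+\lambda^d)\le Cq^{d+1}/(\omega n).$$
Let $\mathcal E$ be the event that this average has absolute value at most $u_\omega/q$, for every cell and every window contained in $(t_0,t_0+N]$. Since $q^{d+3}\le(\log\gamma)^{1/4}$,
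$$\Pr(\mathcal E^c)\le2N^2q^d\exp\{-c(\log\gamma)^{1/4}\}\to0.$$

*The selected window.* Let $\mu_*=\delta\{\max_\Gamma|l|+o(1)\}$ be the largest absolute cell average of $\mu$ on $G$. Let $\omega_*$ be the smallest $\omega$ with $u_\omega\le\mu_*/2$. Then
$$\omega_*\le1+C(\log\gamma)^{1/2}/B=o(D).$$
Suppose $\mathcal E$ occurs and $t_0+\omega_*\le t<t_0+N$. The window $\omega_*$ qualifies in Step 3, so the selected window satisfies $\omega\le\omega_*$ and lies after $t_0$. Because it qualifies, $u_\omega\le\mu_*+u_\omega/q$, and so $u_\omega\le2\mu_*$. Its cell errors are therefore at most $2\mu_*/q$.

*The drift.* Let $\eta_t$ be the indicator that a window is selected at time $t$, lies after $t_0$, and has cell errors at most $2\mu_*/q$. It is $\mathcal F_t$-measurable. When $\eta_t=1$, (A.13) holds for $\hat\mu_t$ and $S_{t+1}$.

Take sums over $t_0+\omega_*\le t<t_0+N$. The martingale sum $\sum\eta_t\langle\hat\mu_t,e_{t+1}\rangle_{S_{t+1}}$ has variance $O(NB)=O(\log\gamma)$. On $\mathcal E$, every $\eta_t$ in the sum equals one, and (A.14) gives
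$$W_{t_0+N}\ge\sum\ell_{t+1}(\hat\mu_t)=\{1+\epsilon+o(1)\}\log\gamma+O_p(\sqrt{\log\gamma}).$$

By Chebyshev's inequality, $\Pr_\tau(T>t_0+N\mid\mathcal F_{t_0})\le\epsilon_m$ for a deterministic sequence $\epsilon_m\to0$. Applying this at $t_0=\tau,\tau+N,\tau+2N,\ldots$ yields
$$\mathbb E_\tau\{(T-\tau)_+\mid\mathcal F_\tau\}\le N/(1-\epsilon_m).$$
Let $\epsilon\downarrow0$. □
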